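# Optimally abstaining from regression with a least-squares oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may abstain at cost $\alpha$ can tolerate arbitrary covariate shift. Kalai and Kanade showed that its loss need not exceed $\alpha$ times the total variation distance between the train and test distributions, plus an ordinary generalization bound. For binary classification they achieve this efficiently with an empirical risk minimizer. For regression their efficient algorithm covers only linear functions.

We determine, up to logarithmic factors, what a least-squares oracle can achieve for general regression classes. For a class of $e^d$ functions, the best excess loss with polynomially many oracle calls is $d^2/n$, although $d/n$ is statistically possible. For classes with entropy $r^{-p}$, a polynomial rate is possible if and only if $p<2$, and the best rate is $n^{-(2-p)/(2+p)}$. For convex classes it improves to $n^{-2/(2+p)}+n^{-(2-p)/p}$, which equals the statistical rate exactly when $p\le\sqrt5-1$. Our algorithms run in polynomial time given the oracle and assume nothing about the two covariate distributions. The oracle lower bounds are unconditional.

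## 1 Introduction

Many predictions are numbers, such as a dose, a price, or the probability that a treatment will work. A regression model reports such a number even on inputs about which its training data says nothing. When test examples may be out of distribution (OOD), it is useful to detect those inputs and decline to answer.

We work in the model of Kalai and Kanade [15] (henceforth KK). It combines Chow's fixed abstention cost [5] with the transductive setting of Goldwasser, Kalai, Kalai and Montasser [10]. There is a class $F$ of functions from $X$ to $[-1,1]$ and an unknown $f\in F$. The learner receives $n$ training points $\bar{\mathbf x}\sim P^n$, with labels in $[-1,1]$ of conditional mean $f$, and $n$ unlabeled test points $\mathbf x\sim Q^n$. It outputs a predictor $h$ and abstention probabilities $\mathbf a\in[0,1]^n$, and pays
$$\ell_{\mathbf x}(f,h,\mathbf a)=\frac1n\sum_{i=1}^n \Big(\alpha a_i+(1-a_i)\big(f(x_i)-h(x_i)\big)^2\Big).$$
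Its *excess loss* is $\mathbb E[\ell_{\mathbf x}(f,h,\mathbf a)]-\alpha|P-Q|_{\rm TV}$.

KK choose $\mathbf a$ to minimize the largest loss over all plausible targets, and show that the excess loss is then an ordinary generalization bound. To implement this rule, one must find a function that is close to $h$ on the training points and far from $h$ on the test points. With binary labels there is only one way to differ from $h$, so one flips the test labels and calls an empirical risk minimizer (ERM). With real labels a function can lie above or below $h$ at each point, and the problem becomes the maximization of a convex function. KK solve it for linear functions and note that they have no efficient method for other classes.

This leaves a basic question. *If we can fit a class by least squares, can we also tell where to abstain?*

A finite class illustrates the answer. Suppose $|F|=e^d$, so that the training data locates $f$ to within $\delta\approx\sqrt{d/n}$. Suppose $f$ is at distance $\rho$ from $h$ on the test set. Label the test points by $h$ plus large Gaussian noise and refit, with a penalty for moving on the training points. The normalized correlation of $f-h$ with the noise is often about $\rho$. The best correlation among $e^d$ functions within distance $\delta$ of $h$ is at most about $\delta\sqrt d$. So once $\rho^2\gg d\delta^2\approx d^2/n$, the refitted function is often far from $h$, and it shows us where to abstain. We turn this observation into an algorithm for every class with a finite entropy integral. We then prove that no other way of querying the oracle does substantially better.

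**Interpretation.** In binary classification, an ERM oracle gives protection against OOD examples with no extra samples. In regression, protection from a least-squares oracle squares the effective dimension. When the entropy integral diverges, it can take exponentially many calls however much data is available. Convexity reduces the first cost but leaves the second in place.

### 1.1 Results for general classes

Let $H(r)$ be the logarithm of the $L_2(\mu)$ covering number of $F$ at radius $r$, maximized over distributions $\mu$. For $d\ge1$ and $p\ge0$, call $F$ a *$(d,p)$-class* if $H(r)\le d\,r^{-p}$ for all $r>0$. A class with at most $e^d$ members is a $(d,0)$-class. Three rates will appear:
$$\varepsilon_{\rm stat}=\Big(\frac dn\Big)^{\frac2{2+p}},\qquad \varepsilon_{\rm gen}=n\,\varepsilon_{\rm stat}^2=d\Big(\frac dn\Big)^{\frac{2-p}{2+p}},\qquad \varepsilon_{\rm cvx}=d\Big(\frac dn\Big)^{\frac{2-p}{p}}.$$

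| Class | Unlimited computation | Polynomially many calls, convex $F$ | Polynomially many calls, any $F$ |
|---|---|---|---|
| $e^d$ functions | $d/n$ | – | $d^2/n$ |
| $0<p\le\sqrt5-1$ | $n^{-2/(2+p)}$ | $n^{-2/(2+p)}$ | $n^{-(2-p)/(2+p)}$ |
| $\sqrt5-1<p<2$ | $n^{-2/(2+p)}$ | $n^{-(2-p)/p}$ | $n^{-(2-p)/(2+p)}$ |
| $p\ge2$ | $n^{-2/(2+p)}$ | no polynomial rate | no polynomial rate |

*Table 1: The best excess loss that can be guaranteed for every $\alpha$, up to logarithmic factors. In the last three rows $d$ is fixed. The last two columns are the results of this paper.*

Our first theorem needs no particular form of entropy bound. Call $D\ge\ln n$ *admissible* if
$$\int_0^\delta\sqrt{H(r)}\,dr\le\delta\sqrt D,\qquad\text{where }\delta=\sqrt{D/n}.\tag{1}$$
This is the usual effective dimension: without shift, least squares has error $O(D/n)$.

The theorem also allows adversarial test examples. In that model, nature draws a clean test set $\mathbf z\sim P^n$. An adversary who knows $f$, $\mathbf z$ and the training data then replaces it with any $\mathbf x\in X^n$.

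**Theorem 1 (General classes).** *Let $D$ be admissible and $n\le N\le e^D$. Algorithm $\mathsf{PROBE}$ makes $O(n^3N)$ least-squares calls and runs in time $\mathrm{poly}(N)$. Against any adversary, with probability at least $1-C/n$,*
$$\sum_i a_i\le|\{i:x_i\ne z_i\}|\qquad\text{and}\qquad \frac1n\sum_i(1-a_i)\big(f(x_i)-h(x_i)\big)^2\le\frac{C\,D^2}{n\ln N}.$$
*Under covariate shift, its excess loss is $O(D^2/(n\ln N))$ for all $P$, $Q$ and $\alpha$.*

The algorithm does not use $\alpha$, and its total abstention is at most the number of corrupted points. With $N=n$, the excess loss is $\tilde O(\varepsilon_{\rm gen})$ for every $(d,p)$-class with $p<2$. For a class of pseudo-dimension $d$ it is $O(d^2\ln n/n)$, since $H(r)=O(d\ln(2/r))$ for $r\le1$ [12]. As $N$ grows to $e^D$, the bound improves to the statistical rate $D/n$.

For the lower bounds, consider algorithms that make at most $N\ge1$ oracle calls, and put
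$$k=\lceil\ln(150N)\rceil .$$
A family of classes *forces* excess loss $\epsilon$ if every such algorithm has excess loss at least $\epsilon$ for some class in the family, some oracle for it, and some train and test distributions. The algorithm may know $n,d,p,\alpha$, use unlimited time, and predict with functions outside $F$.

**Theorem 2 (Lower bound for general classes).** *Let $0\le p<2$, $\alpha\le1/8$, $k\le n$ and $k\alpha^{p/2}\le cd/\ln n$. Finite $(d,p)$-classes force excess loss*

*(a) $\alpha/3$, whenever $\alpha\le c\,\varepsilon_{\rm gen}/(k\ln^2n)$;*

*(b) $c\min\{\alpha,\ d^2/(nk\ln^2n)\}$, when $p=0$.*

So Theorem 1 has the right dependence on $n$, $d$ and $\ln N$, up to powers of $\ln n$. For fixed $d$ and $p>0$, the side conditions hold at the largest $\alpha$ in (a) whenever $N=\exp(n^{o(1)})$ and $n$ is large. Part (b) shows that the gap between $d$ and $d^2$ is present even at a constant abstention cost.

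### 1.2 Results for convex classes

For convex classes a different algorithm does better.

**Theorem 3 (Convex classes).** *Let $F$ be a convex $(d,p)$-class with $0<p<2$. Algorithm $\mathsf{KERNEL}$ runs in $\mathrm{poly}(n)$ time given the oracle. For all $P$ and $Q$, it satisfies $\mathbb E[\frac1n\sum_ia_i]\le|P-Q|_{\rm TV}+5/n$ and*
$$\mathbb E\Big[\frac1n\sum_i(1-a_i)\big(f(x_i)-h(x_i)\big)^2\Big]\le C\varepsilon_{\rm stat}+C\Big(\varepsilon_{\rm cvx}+\frac{d^{2/(2-p)}}n\Big)\ln^4n .$$

The term $d^{2/(2-p)}/n$ is of lower order when $d$ is fixed. For $p\ge1$ it is at most $\varepsilon_{\rm cvx}$ whenever $\varepsilon_{\rm cvx}\le1$.

**Theorem 4 (Lower bound for convex classes).** *Let $p>0$ and $\alpha\le1/8$. Convex $(d,p)$-classes force excess loss $\alpha/3$ in each of these cases:*

*(a) $p<2$ and $\alpha\le c\,\varepsilon_{\rm cvx}/k$;*

*(b) $p\ge2$ and $\alpha\le c\,(d/k)^{2/p}$, for every $n$;*

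*(c) $\alpha\le c\,\varepsilon_{\rm stat}$, for every $N$.*

Parts (a) and (b) hold even with noiseless labels. Part (c) is the classical statistical bound, included to complete the table. The threshold $\sqrt5-1$ is the value of $p$ at which $2/(2+p)=(2-p)/p$.

**Contributions and organization.** We give (1) an efficient reduction from regression with abstention to least squares, (2) a better reduction for convex classes, and (3) matching oracle lower bounds. Section 2 gives the statistical bounds we need. Sections 3 and 4 describe the two algorithms, and Section 5 the lower bounds. Appendix A states the results we cite, and Appendix B contains the proofs.

### 1.3 Related work

The closest work is KK [15]. We use their model and their principle of choosing abstentions by a program that the unknown clean set makes feasible. Their linear regression algorithm has excess loss $O(\log n/\sqrt n)$ in any dimension and works with the explicit parametrization of the class. That class is an $(O(1),2)$-class. By Theorem 4(b), no least-squares reduction extends their guarantee to all such classes.

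Most other work on efficient abstention under shift concerns binary labels. This includes ERM reductions [10], the equivalence with reliable learning [14], algorithms for structured training distributions [9, 3], and the connection to testable learning [19]. The sequential model of [8, 1] is also binary. For regression, Chandrasekaran, Klivans, Lee and Stavropoulos [4] give testable learners, which may reject the whole test set. They assume an explicit kernel or polynomial approximation of the class, and moment or tail conditions on $P$. Our convex algorithm ends with a comparison of second moments like those in [4, 9], but it must first construct a kernel from the oracle.

Several of our techniques have precedents.

- Weighted regression oracles are used to compute pointwise confidence intervals in bandits and active learning [7, 26]. Such intervals do not suffice here. For indicators of single points, they can be wide at every test point even when $P=Q$.
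- Refitting on randomly perturbed predictions is the basis of Wainwright's wild refitting [25], which bounds the error on the training design. Our refitting objective is an offset process in the sense of [20].
- Repeatedly lowering the weights of suspicious points is standard in robust statistics [6].
- Random directions approximate the diameter of a convex body, and a hidden spike shows that they are optimal [2]. Theorem 4(a,b) adapts that construction. Theorem 2 needs a different one, with finitely many functions.
- The dyadic decomposition in Section 4 follows a pattern from asymptotic convex geometry [21].

### 1.4 Definitions

The domain $X$ is finite or countable and has a fixed order. We assume $n\ge3$ and $\alpha\in(0,1]$. The letters $C,c$ denote positive constants that depend at most on $p$, and $\tilde O$ hides powers of $\ln n$. Centers of covering balls need not lie in $F$. Unmarked norms are Euclidean.

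The *least-squares oracle* takes a finite list of triples $(\omega_j,x_j,y_j)\in\mathbb R_+\times X\times\mathbb R$. It deterministically returns a minimizer over $g\in F$ of $\sum_j\omega_j(g(x_j)-y_j)^2$, which we assume exists. Algorithms access $F$ only through this oracle. A call, an evaluation of a returned function, and a real arithmetic operation each take unit time. Both of our algorithms take $h$ to be the least-squares fit to the training data.

We write $\mathbf w=\mathbf 1-\mathbf a$ for the probabilities of predicting, and
$$\|v\|_{\mathbf w}^2=\frac1n\sum_iw_i\,v(x_i)^2,\qquad\|v\|_{\bar{\mathbf x}}^2=\frac1n\sum_iv(\bar x_i)^2,\qquad\|v\|_{\mathbf z}^2=\frac1n\sum_iv(z_i)^2 .$$
The loss is then $\frac\alpha n\sum_ia_i+\|f-h\|_{\mathbf w}^2$.

## 2 Information-theoretic bounds

Fix an admissible $D$ and let $\delta=\sqrt{D/n}$. Since $H$ is nonincreasing, (1) gives $H(\delta)\le D$. The two lemmas in this section are standard in substance. The first bounds the correlation of the class with noise.

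**Lemma 1 (Noise correlation).** *Fix $\mathbf x\in X^n$, $\mathbf w\in[0,1]^n$ and $g_0\in F$. Let $\xi_i$ be independent with $\mathbb Ee^{s\xi_i}\le e^{s^2/2}$ for all $s$, and put*
$$G(v)=\frac1{\sqrt n}\sum_i\sqrt{w_i}\,\xi_i\,v(x_i).$$
*For an absolute constant $C_0$, with probability at least $1-e^{-3D}$, every $g\in F$ satisfies $G(g-g_0)\le C_0\sqrt D\,(\|g-g_0\|_{\mathbf w}+\delta)$. Consequently, for an absolute constant $C_1$, with probability at least $1-n^{-3}$ the least-squares fit satisfies*
$$\|f-h\|_{\bar{\mathbf x}}\le C_1\delta.\tag2$$

**Lemma 2 (Clean test points).** *Suppose $D\ge\max\{H(\delta),\ln n\}$. With probability at least $1-1/n$ over $\bar{\mathbf x},\mathbf z\sim P^n$, every $v\in F-F$ satisfies $\|v\|_{\mathbf z}\le2\|v\|_{\bar{\mathbf x}}+14\delta$.*

Call $g\in F$ a *witness against $\mathbf w$* if
$$\|g-h\|_{\mathbf w}>2\|g-h\|_{\bar{\mathbf x}}+15\delta.\tag3$$
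By Lemma 2, there is no witness against the indicator $\mathbf w^*$ of $\{i:x_i=z_i\}$. Conversely, if there is no witness against $\mathbf w$, then $f$ is not one, and (2) gives $\|f-h\|_{\mathbf w}=O(\delta)$.

With unlimited computation, one can therefore maximize $\sum_iw_i$ over the vectors that have no witness. This is the principle of KK in constrained form, and it gives the first column of rates in Table 1. For $p\ge2$, take $\delta^2=\varepsilon_{\rm stat}+\ln n/n$ and, as usual, fit $h$ over an empirical $2\delta$-net of $F$. Lemma 2 still applies.

## 3 The reduction

It remains to find witnesses. A *probe* at $\mathbf w$ draws $\xi\sim\mathcal N(0,I_n)$ and calls the oracle on the triples
$$\Big(\frac{w_i}n,\ x_i,\ h(x_i)+2\sqrt{n/w_i}\;\xi_i\Big)\ \text{ for }w_i>0,\qquad\Big(\frac\lambda n,\ \bar x_i,\ h(\bar x_i)\Big)\ \text{ for all }i,$$
where $\lambda=4C_0\sqrt D/\delta$. Expanding the squares shows that the answer minimizes
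$$\Psi(g)=\|g-h\|_{\mathbf w}^2-4G(g-h)+\lambda\|g-h\|_{\bar{\mathbf x}}^2.\tag4$$

**Lemma 3 (Probing).** *Let $n\le N\le e^D$ and suppose (2) holds. There is an absolute constant $C_2$ such that, if $\|f-h\|^2_{\mathbf w}>C_2D^2/(n\ln N)$, a probe returns a witness against $\mathbf w$ with probability at least $N^{-3/4}/20$.*

A probe need not return $f$ or anything near it. Any witness is useful, because $\|g-h\|^2_{\mathbf w}$ is linear in $\mathbf w$ and so separates $\mathbf w$ from $\mathbf w^*$. For this reason the approximation affects only the prediction error, and the coefficient of $\alpha|P-Q|_{\rm TV}$ remains 1.

> **Algorithm $\mathsf{PROBE}$**
>
> Input: labeled training examples, test points $\mathbf x$, parameters $D$ and $N$.
>
> Fit $h$. For $s=0,1,\dots,n$, set $\mathbf w=\mathbf 1$ and repeat the following $16n^2+1$ times.
>
> 1. Run $N$ independent probes at $\mathbf w$. If none returns a witness, output $h$ and $\mathbf a=\mathbf 1-\mathbf w$, and halt.
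> 2. Otherwise take a witness $g$ and let $b_i=(g(x_i)-h(x_i))^2$. Replace $\mathbf w$ by the Euclidean projection of $\mathbf w-\mathbf b/(16n)$ onto $\Delta_s=\{\mathbf w\in[0,1]^n:\sum_iw_i\ge n-s\}$.
>
> If the loops finish, output $h$ and $\mathbf a=\mathbf 1$.

**Lemma 4 (Halting).** *On the event of Lemma 2, $\mathsf{PROBE}$ halts in step 1 with $s\le|\{i:x_i\ne z_i\}|$.*

## 4 Convex classes

When $F$ is convex, the labelings of a finite set that $F$ can nearly fit form a convex body. The oracle tests membership in this body, so we can sample from it and estimate its covariance. The slicing theorem converts the entropy bound into a bound on the eigenvalues of that covariance. Doing this at each dyadic dimension places the class inside the unit ball of an explicit kernel.

**Lemma 5 (A kernel from the oracle).** *Let $F$ be a convex $(d,p)$-class with $0<p<2$, and put $\kappa=d^{2/(2-p)}+n\varepsilon_{\rm cvx}$. Given only a set $S\subseteq X$ of at most $2n$ points and the oracle, one can compute in $\mathrm{poly}(n)$ time a map $\phi:S\to\mathbb R^{4n}$ with $\|\phi(x)\|^2\le C\kappa\ln^3n$. With probability at least $1-1/n$, for every $v\in F-F$ there is a $\theta$ with $\|\theta\|\le1$ and $v(x)=\langle\theta,\phi(x)\rangle$ on $S$.*

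> **Algorithm $\mathsf{KERNEL}$**
>
> Input: labeled training examples, test points $\mathbf x$, parameters $d$ and $p$.
>
> 1. Let $S$ be the set of all training and test points, listed in the order of $X$. Compute $\phi$ by Lemma 5. Put $\Phi(x)=\phi(x)\phi(x)^\top$ and $\beta=\max_{x\in S}\|\phi(x)\|^2$.
> 2. Maximize $\sum_iw_i$, to within an additive 1, over $\mathbf w\in[0,1]^n$ subject to
> $$\sum_iw_i\Phi(x_i)\preceq6\sum_i\Phi(\bar x_i)+8\beta\ln(4n^2)\,I.\tag5$$
> 3. Output the least-squares fit $h$ and $\mathbf a=\mathbf 1-\mathbf w$.

Step 2 is a semidefinite program. The kernel depends on the data, but step 1 does not know which points came from which sample. This symmetry gives the next lemma.

**Lemma 6 (Few abstentions).** *For all $P$ and $Q$, the output of $\mathsf{KERNEL}$ satisfies $\mathbb E\sum_ia_i\le n|P-Q|_{\rm TV}+5$.*

## 5 Lower bounds

The oracle lower bounds all use one random instance. Its parameters are $\rho=\sqrt{8\alpha}\le1$, $\delta\in[0,\rho]$ and $\pi\in(0,1]$. In this section $\delta$ is a free parameter.

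Let $M=4000n$ and $X=[M]\cup\{\star\}$. All functions vanish at $\star$, and we identify them with vectors in $\mathbb R^M$. Draw a uniform subset $B\subset[M]$ of size $M/4$ and independent uniform signs $\sigma\in\{\pm1\}^M$. Set
$$f(x)=\begin{cases}\rho\sigma_x&x\in B,\\ \delta\sigma_x&x\in[M]\setminus B.\end{cases}$$
Both $P$ and $Q$ put mass $1-\pi$ on $\star$. The rest of $P$ is uniform on $[M]\setminus B$, and the rest of $Q$ is uniform on $[M]$. Thus $|P-Q|_{\rm TV}=\pi/4$. Labels are $\pm1$ with mean $f$. When $\delta=0$ they may instead be identically zero.

The class $F$ will contain $f$ and a fixed compact class $F_0$ that does not depend on $(B,\sigma)$. Fix an oracle for $F_0$. Call a query *masked* if this oracle's answer is also a minimizer over $F$. Our oracle for $F$ gives that answer to every masked query.

The *ideal run* of an algorithm uses the true data and the oracle for $F_0$. Its queries and output depend only on the data and the algorithm's coins. Say that $F_0$ *hides* $f$ if, for every algorithm and every fixed choice of test points and coins, all queries of the ideal run are masked with probability at least $24/25$.

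**Lemma 7 (A hidden target is costly).** *If $F_0$ hides $f$, then every algorithm has excess loss at least $\pi\alpha/3$ for some $(B,\sigma)$.*

For convex classes, a Euclidean ball of radius $\rho\sqrt{2k}$ is enough to hide $f$, although $f$ has norm $\rho\sqrt M/2$.

**Lemma 8 (Convex mask).** *Let $\delta=0$, $F_0=\{g:\|g\|_\infty\le\rho,\ \|g\|^2\le2k\rho^2\}$ and $F=\mathrm{conv}(F_0\cup\{f\})$. Then $F_0$ hides $f$, and the entropy of $F$ satisfies*
$$H(r)\le C\,n^{1-p/2}(k\rho^2)^{p/2}r^{-p}\quad(0<p\le2),\qquad H(r)\le C\,k\rho^pr^{-p}\quad(p\ge2).$$

That class is too large to give Theorem 2. A smaller mask can be built from about $e^{O(m)}$ sign patterns of amplitude $\delta$, each of which may be altered on $m$ coordinates. It must answer queries with arbitrary weights, including those concentrated on a small subsample.

**Lemma 9 (Finite mask).** *Let $q\ge2$ be an integer with $q^4\ge50\pi n\rho^2/k$. Put $\delta=\rho/q$ and $m=128kq^2$, and suppose $m\le M$. There is a finite $F_0$ that hides $f$ in $F=F_0\cup\{f\}$. For $0\le p\le2$, the entropy of $F$ satisfies $H(r)\le C\,m\,(\delta/r)^p\ln n$.*

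## 6 Conclusions

Least squares suffices for abstaining under arbitrary covariate shift whenever the entropy integral is finite. In general the price is to square the effective dimension. Convex classes pay less, and pay nothing in the exponent of $n$ when $p\le\sqrt5-1$. At $p=2$ the number of oracle calls needed becomes exponential.

It would be interesting to obtain the convex rate against an adversary who sees the training points. Another question is whether the same gaps occur, under a standard complexity assumption, for an explicit class with a polynomial-time least-squares algorithm.

## 7 Limitations and societal impact

We assume that $f\in F$ and that the oracle is exact. The oracle must accept weights and targets outside $[-1,1]$, which is more than KK require of their ERM. The adversary in Theorem 1 does not see the algorithm's coins. The lower bounds concern black-box access, and a particular known class may be easier. The last three rows of Table 1 describe guarantees that are uniform in $\alpha$, and their lower bounds use costs that decrease with $n$. We do not determine the rate when $\alpha$, $d$ and $p>0$ are all fixed.

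Our bounds are averages over the test set. They allow abstentions to concentrate on a group that is missing from the training data, so that group may still be poorly served.

## References

[1] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

[2] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

[3] G. Chandrasekaran, G. Gkrinias, A. Klivans, K. Stavropoulos, A. Vasilyan. Iterative Chow filtering for learning with distribution shift. arXiv:2605.17251, 2026.

[4] G. Chandrasekaran, A. Klivans, L. L. Lee, K. Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021, 2025.

[5] C. K. Chow. An optimum character recognition system using decision functions. *IRE Trans. Electronic Computers*, 1957.

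[6] I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge, 2023.

[7] D. Foster, A. Agarwal, M. Dudík, H. Luo, R. Schapire. Practical contextual bandits with regression oracles. ICML, 2018.

[8] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119, 2023.

[9] S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742, 2024.

[10] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.

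[13] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[14] A. T. Kalai, V. Kanade. Efficient learning with arbitrary covariate shift. arXiv:2102.07802, 2021.

[15] A. T. Kalai, V. Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS, 2021. arXiv:2105.14119.

[16] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[17] R. Kannan, L. Lovász, M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms*, 1997.

[18] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[19] A. Klivans, S. Patel, K. Stavropoulos, A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

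[20] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[21] V. Milman, G. Pisier. Gaussian processes and mixed volumes. *Ann. Probab.*, 1987.

[22] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[25] M. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.

[26] Y. Zhu, R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.

## A Cited results

**Fact 1 (Dudley; [24]).** Let $(G_t)_{t\in T}$ have sub-Gaussian increments with respect to a pseudometric with covering numbers $\mathcal C(r)$. With probability at least $1-2e^{-u^2}$,
$$\sup_{s,t}|G_s-G_t|\le C\Big(\int_0^{\mathrm{diam}\,T}\sqrt{\ln\mathcal C(r)}\,dr+u\,\mathrm{diam}\,T\Big).$$

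**Fact 2 (Sudakov; [24]).** For $T\subset\mathbb R^M$ and a standard Gaussian vector $\xi$, the Euclidean covering numbers satisfy $r\sqrt{\ln\mathcal C(r)}\le C\,\mathbb E\sup_{t\in T}\langle\xi,t\rangle$.

**Fact 3 ([23]).** For fixed symmetric matrices $A,E_1,E_2,\dots$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\,\mathrm{tr}\exp(A+\sum_i\epsilon_iE_i)\le\mathrm{tr}\exp(A+\frac12\sum_iE_i^2)$.

In Facts 4 and 5, $K\subset\mathbb R^s$ is a convex body whose uniform distribution has mean $y_0$ and covariance $\Sigma$.

**Fact 4 ([16]).** Every $y\in K$ satisfies $(y-y_0)^\top\Sigma^{-1}(y-y_0)\le s(s+2)$.

**Fact 5 ([17, 11]).** Suppose we have a weak membership oracle for $K$ and concentric balls of radii $R$ and $R'$, the first inside $K$ and the second containing it. In time $\mathrm{poly}(s,\ln(R'/R),1/\zeta)$ one can compute a symmetric $\hat\Sigma$ that satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $1-\zeta$.

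**Fact 6 (Slicing; [18]).** A log-concave probability density $\psi$ on $\mathbb R^j$ with covariance $\Sigma$ satisfies $\|\psi\|_\infty^{2/j}(\det\Sigma)^{1/j}\le C$. In particular, if its support has volume at most $V$, then $(\det\Sigma)^{1/j}\le CV^{2/j}$.

**Fact 7 ($\epsilon$-nets; [13]).** For any distribution on a finite subset of $\mathbb R^M$ and any $\epsilon\le1/2$, some $O((M/\epsilon)\ln(M/\epsilon))$ points of that subset meet every halfspace of probability at least $\epsilon$.

## B Deferred proofs

### B.1 Proofs of the main theorems

Write $J(r)=\int_0^r\sqrt{H}$. This function is concave, so $J(r)/r$ is nonincreasing, and any number larger than an admissible $D$ is admissible. For a $(d,p)$-class with $p<2$ we have $J(r)\le C\sqrt d\,r^{1-p/2}$. Hence
$$D=\max\{Cn\varepsilon_{\rm stat},\ \ln n\}\quad\text{is admissible.}\tag6$$

**Proof of Theorem 1.** With probability at least $1-2/n$, both (2) and the conclusion of Lemma 2 hold. Condition on such data and on the adversary's $\mathbf x$. By Lemma 4, the algorithm halts in step 1 with $\sum_ia_i\le s\le|\{i:x_i\ne z_i\}|$.

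There are $O(n^3)$ rounds. In a round where $\|f-h\|_{\mathbf w}^2>C_2D^2/(n\ln N)$, Lemma 3 bounds the conditional probability of halting by $\exp(-N^{1/4}/20)$. Since $N\ge n$, the probability of halting in any such round is $O(1/n)$. This proves the adversarial statement.

Under covariate shift, couple each $x_i\sim Q$ with a $z_i\sim P$ so that $\Pr[x_i\ne z_i]=|P-Q|_{\rm TV}$. The loss never exceeds 4, so the failure event contributes $O(1/n)$. This is absorbed in the stated bound because $D^2\ge\ln N$. ∎

**Proof of Theorem 2.** Apply Lemma 9 with $q=\max\{2,\lceil(50\pi n\rho^2/k)^{1/4}\rceil\}$. Since $k\le n$, we have $q\le2(50n/k)^{1/4}$, and so $m\le512\sqrt{50nk}\le M$. Also,
$$m\delta^p=128\,kq^{2-p}\rho^p\le Ck\alpha^{p/2}+C(k\alpha)^{(2+p)/4}(\pi n)^{(2-p)/4}.$$
The class is a $(d,p)$-class if both terms are at most a small constant times $d/\ln n$. The first is, by assumption.

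For (a), take $\pi=1$. The second term is small enough because $\varepsilon_{\rm gen}^{(2+p)/4}n^{(2-p)/4}=d$. For (b), take $\pi=\min\{1,\ cd^2/(\alpha nk\ln^2n)\}$. The second term is then $C\sqrt{k\alpha\pi n}\le C\sqrt c\,d/\ln n$. In both cases Lemma 7 gives excess loss $\pi\alpha/3$. ∎

**Proof of Theorem 3.** The abstention bound is Lemma 6. Take $D$ from (6). With probability at least $1-2/n$, (2) holds and $f-h=\langle\theta,\phi(\cdot)\rangle$ on $S$ for some $\|\theta\|\le1$. Evaluating both sides of (5) at $\theta$ gives
$$\|f-h\|^2_{\mathbf w}\le6\|f-h\|_{\bar{\mathbf x}}^2+\frac{8\beta\ln(4n^2)}n\le\frac{CD+C\kappa\ln^4n}n.$$
The failure event contributes at most $8/n$. ∎

**Proof of Theorem 4.** For (a) and (b), take $\pi=1$ in Lemma 8. Recall that $\rho^2=8\alpha$. For $p<2$, the class is a $(d,p)$-class when $k\rho^2\le c\,d^{2/p}n^{1-2/p}=c\,\varepsilon_{\rm cvx}$. For $p\ge2$, it is one when $\rho^2\le c(d/k)^{2/p}$. Now apply Lemma 7.

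For (c), let $\delta=\sqrt\alpha$, $m=\lceil4n\alpha\rceil$ and $F=[-\delta,\delta]^m$. Let $P=Q$ be uniform on $[m]$, let $f=\delta\sigma$ for uniform signs $\sigma$, and use $\pm1$ labels. Let $\eta_x$ be the posterior mean of $\sigma_x$. Given the data, any action at $x$ costs at least $\min\{\alpha,\delta^2(1-\eta_x^2)\}=\alpha(1-\eta_x^2)$ in expectation. The calculation that proves (9) below gives $\mathbb E\|\eta\|^2\le2n\delta^2\le m/2$. So the expected loss is at least $\alpha/2$.

For $r<\delta$ we have $H(r)\le m\ln(2\delta/r)\le Cm(\delta/r)^p$, and $H(r)=0$ otherwise. Finally $m\delta^p\le4n\alpha^{1+p/2}+\alpha^{p/2}$. This is a small multiple of $d$, because $\alpha\le c\,\varepsilon_{\rm stat}\le c\,d^{2/p}$. ∎

### B.2 Proofs from Section 2

**Proof of Lemma 1.** The process $G$ has sub-Gaussian increments in $\|\cdot\|_{\mathbf w}$. Since $\sum_iw_i/n\le1$, this seminorm is dominated by an $L_2(\mu)$ norm. So every subset of $F$ has an internal $r$-cover of size at most $e^{H(r/2)}$.

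Let $T_j=\{g\in F:\|g-g_0\|_{\mathbf w}\le2^j\delta\}$ for $j\ge0$. Apply Fact 1 with $u^2=6D$, and use $J(2^j\delta)\le2^jJ(\delta)\le2^j\delta\sqrt D$. With probability at least $1-2e^{-6D}$,
$$\sup_{g\in T_j}G(g-g_0)\le C\,2^j\delta\sqrt D.$$
Since $\delta\ge n^{-1/2}$ and all distances are at most 2, at most $2n$ values of $j$ are needed. The total failure probability is at most $4ne^{-6D}\le e^{-3D}$. For each $g$, use the smallest $j$ with $g\in T_j$. This proves the first claim.

For (2), apply the first claim on the training points with $\mathbf w=\mathbf 1$, $g_0=f$ and $\xi_i=\bar y_i-f(\bar x_i)$. Each $\xi_i$ is centered and lies in an interval of length 2, so Hoeffding's lemma gives the moment condition. The optimality of $h$ gives
$$\|h-f\|^2_{\bar{\mathbf x}}\le\frac2{\sqrt n}G(h-f)\le2C_0\delta\big(\|h-f\|_{\bar{\mathbf x}}+\delta\big),$$
which implies (2). ∎

**Proof of Lemma 2.** Condition on the unordered pairs $\{\bar x_i,z_i\}$. Their orders are independent and uniform. Cover $F$ at radius $\delta$ under the uniform distribution on the $2n$ points, and clip the centers to $[-1,1]$. The differences of centers form a set of at most $e^{2D}$ functions $u$ with $|u|\le2$. Every $v\in F-F$ is within $2\sqrt2\,\delta\le3\delta$ of one such $u$ in both $\|\cdot\|_{\mathbf z}$ and $\|\cdot\|_{\bar{\mathbf x}}$.

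For $a,b\in[0,4]$ we have $(a-b)^2\le4(a+b)$, so
$$\tfrac12\big(e^{(a-3b)/8}+e^{(b-3a)/8}\big)=e^{-(a+b)/8}\cosh\tfrac{a-b}4\le e^{-(a+b)/8+(a-b)^2/32}\le1 .$$
Hence $\mathbb E\exp\big(\frac n8(\|u\|^2_{\mathbf z}-3\|u\|^2_{\bar{\mathbf x}})\big)\le1$ for each $u$. By Markov's inequality and a union bound, with probability at least $1-e^{-D}$ every $u$ has $\|u\|_{\mathbf z}^2\le3\|u\|_{\bar{\mathbf x}}^2+24\delta^2$. On this event,
$$\|v\|_{\mathbf z}\le3\delta+2\|u\|_{\bar{\mathbf x}}+5\delta\le2\|v\|_{\bar{\mathbf x}}+14\delta.\qquad∎$$

### B.3 Proofs from Section 3

**Proof of Lemma 3.** Put $t=\sqrt{\ln N}\in[1,\sqrt D]$, $\Gamma=C_0\sqrt D$ and $\rho=\|f-h\|_{\mathbf w}\le2$. Then $\lambda=4\Gamma/\delta$.

The variable $G(f-h)$ is a centered Gaussian of variance $\rho^2$. It is at least $t\rho$ with probability at least $e^{-t^2/2}/(6t)\ge e^{-3t^2/4}/6$. Lemma 1 with $g_0=h$ fails with probability at most $e^{-3t^2}\le e^{-9/4}e^{-3t^2/4}$. Since $1/6-e^{-9/4}>1/20$, both events hold with probability at least $N^{-3/4}/20$. Assume that they do.

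Since $\rho^2\le2t\rho$, (2) and (4) give
$$\Psi(f)\le\rho^2-4t\rho+4C_1^2\Gamma\delta\le-2t\rho+4C_1^2\Gamma\delta.$$
Let $g$ be any function in $F$ that is not a witness, and put $b=\|g-h\|_{\bar{\mathbf x}}$. Then $G(g-h)\le\Gamma(2b+16\delta)$, so
$$\Psi(g)\ge-4\Gamma(2b+16\delta)+\frac{4\Gamma b^2}\delta=\frac{4\Gamma}\delta\big((b-\delta)^2-17\delta^2\big)\ge-68\,\Gamma\delta .$$
Take $C_2=C_0^2(2C_1^2+34)^2$. The hypothesis then says that $t\rho>(2C_1^2+34)\Gamma\delta$, and so $\Psi(f)<-68\Gamma\delta$. Therefore every minimizer of $\Psi$ is a witness. ∎

**Proof of Lemma 4.** Suppose the algorithm reaches $s=|\{i:x_i\ne z_i\}|$. Then $\mathbf w^*\in\Delta_s$. If $g$ is a witness against $\mathbf w$, then (3) and Lemma 2 give
$$\|g-h\|_{\mathbf w}>\|g-h\|_{\mathbf z}+\delta\ge\|g-h\|_{\mathbf w^*}+\delta .$$
Squaring gives $\langle\mathbf b,\mathbf w-\mathbf w^*\rangle\ge n\delta^2\ge1$. Also $\|\mathbf b\|^2\le16n$, and projection onto $\Delta_s$ does not increase the distance to $\mathbf w^*$. So each update decreases $\|\mathbf w-\mathbf w^*\|^2$ by at least
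$$\frac2{16n}-\frac{16n}{(16n)^2}=\frac1{16n}.$$
The squared distance starts at no more than $n$. Hence there are at most $16n^2$ updates, and the algorithm halts at this $s$. ∎

### B.4 Proofs from Section 4

**Proof of Lemma 5.** Let $L=1+\lfloor\log_22n\rfloor$. Fix $S'\subseteq S$ of size $m$, and regard $F$ as a subset of $\mathbb R^{S'}$. This subset is convex. It is compact because least-squares minimizers exist. Write $\Pi_W$ for orthogonal projection onto a subspace $W$.

*Step 1: splitting a subspace.* Given $W\subseteq\mathbb R^{S'}$ of dimension $s\ge1$, we find $V\subseteq W$ of dimension greater than $s/2$ such that
$$\|\Pi_Vv\|^2\le b(s):=m\min\{4,\ Cs(d/s)^{2/p}\}\qquad\text{for all }v\in F-F.\tag7$$
The bound $4m$ is trivial. For the other bound, put $j=\lceil s/2\rceil$ and $R=\sqrt m\,(d/j)^{1/p}$. By the entropy assumption, $F$ is covered by at most $e^j$ Euclidean balls of radius $R$. Let
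$$K=\{y\in W:\mathrm{dist}(y,\Pi_WF)\le R\}.$$
Let $\Sigma$ be the covariance of the uniform distribution on $K$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_s$.

Project this distribution onto the top $j$ eigenvectors. The marginal is log-concave. Its support is covered by $e^j$ balls of radius $2R$ in $\mathbb R^j$, and so has volume at most $(CR/\sqrt j)^j$. By Fact 6,
$$\lambda_j\le(\lambda_1\cdots\lambda_j)^{1/j}\le CR^2/j .$$

We can apply Fact 5 to $K$. The oracle computes Euclidean projections onto $F$, so it gives a separation oracle for every closed neighborhood of $F$. The ellipsoid method [11] then computes $\mathrm{dist}(y,\Pi_WF)$ in time polynomial in $m$ and the number of bits of accuracy. This gives weak membership in $K$. Let $g_0$ be the answer to some fixed query. The body $K$ lies between the balls of radii $R$ and $R+2\sqrt m$ around $\Pi_Wg_0$, and the ratio of these radii is $\mathrm{poly}(n)$.

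Compute $\hat\Sigma$ with $\zeta=1/(nL^2)$. Let $V$ be spanned by its eigenvectors for the $s-j+1$ smallest eigenvalues. Each of these eigenvalues is at most $2\lambda_j$. For $v\in F-F$, the vector $y=\Pi_Wv$ is a difference of two points of $K$. So Fact 4 gives $y^\top\hat\Sigma^{-1}y\le8s(s+2)$. Therefore
$$\|\Pi_Vv\|^2\le2\lambda_j\cdot8s(s+2)\le CsR^2,$$
which proves (7).

We also have
$$s\,b(s)\le Cm\min\{s,\ d^{2/p}s^{2-2/p}\}\le Cm\kappa.\tag8$$
To see the last inequality, put $s_0=d^{2/(2-p)}$. If $s\le s_0$, use the first term of the minimum. If $s_0\le s\le2n$, use the second. It is monotone in $s$, equals $s_0$ at $s=s_0$, and is $O(n\varepsilon_{\rm cvx})$ at $s=2n$.

*Step 2: features that are short on average.* Apply Step 1 to $\mathbb R^{S'}$, then to the orthogonal complement of the subspace found, and so on. This gives an orthogonal decomposition into at most $L$ subspaces $V_t$. By (7) and (8), there are known numbers $b_t>0$ with $\|\Pi_{V_t}v\|^2\le b_t$ and $b_t\dim V_t\le Cm\kappa$.

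Let $A=\sum_t\sqrt{Lb_t}\,\Pi_{V_t}$. For every $v\in F-F$ and $x\in S'$,
$$v(x)=\langle A^{-1}v,Ae_x\rangle,\qquad\|A^{-1}v\|\le1,\qquad\sum_{x\in S'}\|Ae_x\|^2=L\sum_tb_t\dim V_t\le CL^2m\kappa .$$
So the $\lceil m/2\rceil$ points with the smallest $\|Ae_x\|$ have $\|Ae_x\|^2\le2CL^2\kappa$.

*Step 3: features that are all short.* Start with $S'=S$. Run Step 2, retire those $\lceil m/2\rceil$ points, and repeat on the remaining points. There are at most $L$ rounds, and their dimensions sum to at most $4n$.

Give each round its own block of coordinates. Let $\phi(x)$ equal $\sqrt L\,Ae_x$ in the block of the round that retired $x$, and zero elsewhere. Given $v$, let $\theta$ equal $A^{-1}(v|_{S'})/\sqrt L$ in each block. Then $\|\theta\|\le1$, $\langle\theta,\phi(x)\rangle=v(x)$, and $\|\phi(x)\|^2\le CL^3\kappa$.

Fact 5 is used at most $L^2$ times, so all uses succeed with probability at least $1-1/n$. The bound on $\|\phi(x)\|$ holds whether or not they succeed. ∎

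**Proof of Lemma 6.** Let $\gamma=|P-Q|_{\rm TV}$. The claim is trivial if $\gamma=1$. Otherwise write $P=(1-\gamma)\Lambda+\gamma P'$ and $Q=(1-\gamma)\Lambda+\gamma Q'$. Generate each point by first choosing its mixture component, and call it *common* if it is drawn from $\Lambda$.

Condition on these choices, and let $n_1$ and $n_2$ count the common training and test points. Select $\min\{n_2,2n_1\}$ common test indices and split them into two groups, each of size at most $n_1$.

Consider one group. Match its indices $i$ to distinct common training indices $i'$. Swapping $x_i$ with $\bar x_{i'}$ preserves the joint distribution of the points and leaves $S$ unchanged. Condition on the unordered pairs, on all other points, and on the coins used in Lemma 5. Then $\phi$ is fixed, and the orders of the pairs are independent and uniform.

Let $A_i$ and $E_i$ be the sum and the difference, in a fixed order, of the two matrices $\Phi(\cdot)$ in pair $i$. For independent uniform signs $\epsilon_i$,
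$$Z:=\sum_i\big(\Phi(x_i)-3\Phi(\bar x_{i'})\big)=\sum_i(2\epsilon_iE_i-A_i).$$
Symmetric matrices satisfy $(U-V)^2\preceq2U^2+2V^2$, and $\Phi(x)^2\preceq\beta\Phi(x)$. So $E_i^2\preceq2\beta A_i$. By Fact 3,
$$\mathbb E\,\mathrm{tr}\,e^{Z/(4\beta)}\le\mathrm{tr}\exp\sum_i\Big(\frac{E_i^2}{8\beta^2}-\frac{A_i}{4\beta}\Big)\le4n .$$
Thus $Z\preceq4\beta\ln(4n^2)I$ except with probability $1/n$. Adding the inequalities for the two groups shows that, except with probability $2/n$, the indicator of the selected indices satisfies (5). Allowing for this failure and for the optimization error,
$$\mathbb E\sum_ia_i\le n-\mathbb E\min\{n_2,2n_1\}+3=\gamma n+\mathbb E(n_2-2n_1)_++3 .$$
The variable $Y=n_2-2n_1$ has mean $-\nu$, where $\nu=(1-\gamma)n$, and variance at most $5\nu$. Since $Y_+\le(Y+\nu)^2/(4\nu)$, we have $\mathbb EY_+\le5/4$. ∎

### B.5 Proofs from Section 5

We begin with three observations.

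*The posterior.* The test points are independent of $(B,\sigma)$ and of the training data. Call $x\in[M]$ *unseen* if it is not a training point. The likelihood of the training data is zero unless all points of $B$ are unseen, and otherwise it does not depend on $B$. So, given the training data:

- $B$ is a uniform subset of size $M/4$ of the unseen points.
- The signs $\sigma_x$ are independent of each other and of $B$. Their means $\eta_x$ vanish at unseen points.

Suppose $x$ occurs $n_x$ times in the training set. By Pinsker's inequality, $\mathbb E\eta_x^2/2$ is at most the mutual information between $\sigma_x$ and its $n_x$ labels. A $\pm1$ label of mean $\pm\delta$ has Kullback–Leibler divergence at most $\delta^2$ from a fair sign, so this information is at most $n_x\delta^2$. Summing over $x$ gives
$$\mathbb E\|\eta\|^2\le2\pi n\delta^2.\tag9$$

*Sums of signs* (cf. [22]). For a fixed vector $\theta$ and uniform signs $\sigma$, with probability at least $1-e^{-k}$,
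$$\langle\theta,\sigma\rangle\le\max\{\langle\theta,t\rangle:\|t\|_\infty\le1,\ \|t\|^2\le2k\}.\tag{10}$$
Indeed, by duality the right side equals $\|\theta'\|_1+\sqrt{2k}\,\|\theta''\|$ for some decomposition $\theta=\theta'+\theta''$. Apply Hoeffding's inequality to $\langle\theta'',\sigma\rangle$.

*Entropy of a ball.* The Euclidean ball of radius $R$ in $\mathbb R^M$ satisfies
$$H(r)\le CR^2/r^2\qquad\text{and}\qquad H(r)\le CM^{1-p/2}(R/r)^p\quad(0<p\le2).\tag{11}$$
The first bound follows from Fact 2, because the Gaussian width of the ball in $L_2(\mu)$ is $R\,\mathbb E(\sum_x\mu(x)\xi_x^2)^{1/2}\le R$. It implies the second bound for $r\ge r_0:=R/\sqrt M$. For $r<r_0$, cover at radius $r_0$ and refine each ball by the volume bound. This gives $H(r)\le CM+M\ln(3r_0/r)\le CM(r_0/r)^p$.

**Proof of Lemma 7.** Fix the test points and the coins, and consider an $i$ with $x_i\ne\star$. For the output $(h,\mathbf a)$ of the ideal run, let
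$$Z_i=\alpha a_i+(1-a_i)\rho^2\,\mathbf 1[x_i\in B\text{ and }\sigma_{x_i}h(x_i)\le0].$$
Then $0\le Z_i\le8\alpha$. The point $x_i$ is unseen with probability at least $1-n/M\ge0.99$. Given training data for which it is unseen, the indicator has mean at least $1/8$, so $Z_i$ has mean at least $\alpha$. Hence $\mathbb EZ_i\ge0.99\alpha$.

If all queries of the ideal run are masked, the real run coincides with it, and its loss at $i$ is at least $Z_i$. So the expected real loss at $i$ is at least $0.99\alpha-8\alpha/25=0.67\alpha$. Averaging over test points and coins, the expected excess loss is at least $0.67\pi\alpha-\pi\alpha/4\ge\pi\alpha/3$. Some $(B,\sigma)$ attains at least this average. ∎

**Proof of Lemma 8.** Condition on the data, the coins and $B$. This fixes the queries of the ideal run. Consider one of them, with convex objective $\Psi$ and answer $g_0\in F_0$, and put $\theta=-\nabla\Psi(g_0)$. By optimality, $g_0$ maximizes $\langle\theta,\cdot\rangle$ over $F_0$.

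Apply (10) on the coordinates in $B$. With probability at least $1-e^{-k}$, we get $\langle\theta,f\rangle\le\langle\theta,g_0\rangle$. Then $g_0$ maximizes $\langle\theta,\cdot\rangle$ over $F$, and so it minimizes $\Psi$ over $F$. Since $Ne^{-k}\le1/150$, $F_0$ hides $f$.

For $r\ge\rho$, one ball around zero covers $F$. For $r<\rho$, use $F\subseteq F_0+\{sf:0\le s\le1\}$. This shows that $H(r)$ is at most the entropy of $F_0$ at radius $r/2$, plus $\ln(2\rho/r)\le C(\rho/r)^p$. Apply (11) with $R=\rho\sqrt{2k}$. For $p\ge2$, use its first bound and $(\rho/r)^2\le(\rho/r)^p$. ∎

**Proof of Lemma 9.** *Step 1: sign patterns.* We construct $U\subseteq\{\pm1\}^M$ with $\ln|U|\le C(m+\ln M)$ such that
$$\max_{u\in U}\langle\theta,u\rangle\ge\frac{\sqrt m}4\|\theta\|-\frac m2\|\theta\|_\infty\qquad\text{for all }\theta\in\mathbb R^M.\tag{12}$$
We will take $U=-U$, so the left side is nonnegative. It is therefore enough to treat nonzero $\theta$ with $v:=\|\theta\|^2/(2m)\ge\|\theta\|_\infty^2$.

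Greedily form $m$ disjoint blocks of coordinates, each with $\sum\theta_x^2\in[v,2v]$. Let $u$ be uniform on $\{\pm1\}^M$. The fourth moment of a sum of signs is at most three times its squared variance. So, by the Paley–Zygmund inequality and symmetry, each block contributes at least $\sqrt v/2$ to $\langle\theta,u\rangle$ with probability at least $3/32$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$.

These events are independent, and $m\sqrt v/2\ge\sqrt m\|\theta\|/4$. Hence the halfspace $\{u:\langle\theta,u\rangle\ge\sqrt m\|\theta\|/4\}$ has probability at least $\epsilon=\frac12(3/32)^m$. Take the set given by Fact 7 and add its negatives.

*Step 2: the class and its entropy.* Let $F_0$ consist of the vectors $\delta z$, where $z\in\mathbb Z^M$ satisfies $\|z\|_\infty\le q$ and the following condition. There are a set $A$ of $m$ coordinates and a pattern $u\in U$ such that $z=u$ outside $A$ and $\sum_{x\in A}z_x^2\le9m$.

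We have $|F_0|\le|U|M^m(6\sqrt m+1)^m$, so $\ln|F|\le Cm\ln n$. This proves the entropy bound for $r\le2\delta$. For $r\ge\rho$ we have $H(r)=0$.

For $2\delta<r<\rho$, every member of $F_0$ is within $\delta\le r/2$, in the supremum norm, of the Euclidean ball of radius $3\delta\sqrt m$. One more ball covers $f$. Using (11) and $r^2<\rho^2\le m\delta^2$,
$$H(r)\le Cm\delta^2/r^2+\ln2\le Cm(\delta/r)^p.$$

*Step 3: masking a query.* By (9) and the assumption on $q$, we have $\mathbb E\|\eta\|^2\le kq^2/25=m/3200$. So $\|\eta\|\le\sqrt m/8$ except with probability $1/50$. Condition on training data with this property, and on the test points, the coins and $B$. By the choice of $m$,
$$q\sqrt{2k}=\sqrt m/8\qquad\text{and}\qquad 8k\le m/64.$$

Each query of the ideal run is now fixed. Up to an additive constant, its objective is
$$\sum_x\omega_xg(x)^2-2\langle\theta,g\rangle,\qquad\omega_x\ge0.$$
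The query is masked if some $\delta z\in F_0$ has $|\delta z|\le|f|$ pointwise and $\langle\theta,z\rangle\ge\langle\theta,f/\delta\rangle$. We construct such a $z$ except with probability $3e^{-k}$.

Let $A$ index the $m$ largest values of $|\theta_x|$, and let $\tau$ be the smallest of these values. Let $s_x\in\{\pm1\}$ satisfy $s_x\theta_x=|\theta_x|$. We will gain at least $m\tau/2$ over $f/\delta$ on $A$, and lose at most $m\tau/2$ outside $A$.

On $A\setminus B$, set $z_x=s_x$. By Hoeffding's inequality, except with probability $e^{-k}$, we have $\sum_{A\setminus B}s_x\sigma_x\le\sqrt m(\|\eta\|+\sqrt{2k})\le m/4$. Then
$$\sum_{x\in A\setminus B}\theta_x(z_x-\sigma_x)=\sum_{x\in A\setminus B}|\theta_x|(1-s_x\sigma_x)\ge\tau\big(|A\setminus B|-m/4\big).\tag{13}$$

On $A\cap B$ the signs are uniform. Let $t$ attain the maximum in (10) for these coordinates, and set
$$z_x=s_x\min\{q,\ \lceil q|t_x|\rceil+1\}.$$
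Always $|z_x|\ge q|t_x|$. If $|t_x|\le1/2$, then $|z_x|\ge q|t_x|+1$, because $q\ge2$. At most $8k$ coordinates have $|t_x|>1/2$. So, by (10), except with probability $e^{-k}$,
$$\sum_{x\in A\cap B}\theta_x(z_x-q\sigma_x)\ge\tau\big(|A\cap B|-8k\big).\tag{14}$$

Outside $A$, let $\theta'$ be $\theta$ with its entries on $A$ set to zero, so that $\|\theta'\|_\infty\le\tau$. Let $z$ agree there with the pattern $u\in U$ that (12) provides for $\theta'$. Since $\eta$ vanishes on $B$, the mean of $\langle\theta',f/\delta\rangle$ is $\langle\theta',\eta\rangle$. By Hoeffding's inequality, except with probability $e^{-k}$,
$$\langle\theta',f/\delta\rangle\le\|\theta'\|\big(\|\eta\|+q\sqrt{2k}\big)\le\sqrt m\,\|\theta'\|/4.$$
Together with (12), this gives
$$\sum_{x\notin A}\theta_x\big(z_x-f(x)/\delta\big)\ge-m\tau/2.\tag{15}$$

Adding (13), (14) and (15) yields
$$\langle\theta,z-f/\delta\rangle\ge\tau\big(m-m/4-m/64-m/2\big)\ge0.$$
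By construction, $|z_x|=1$ outside $B$ and $|z_x|\le q$ on $B$, so $|\delta z|\le|f|$. The restriction of $z$ to $A$ has norm at most $q\|t\|+2\sqrt m\le3\sqrt m$, so $\delta z\in F_0$. Thus the query is masked.

A union bound over the $N$ queries gives total failure probability at most $1/50+3Ne^{-k}\le1/25$. ∎
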